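# Inference in Logical Credal Networks without Moralization

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Logical Credal Network (LCN), many rules may bound the probability of the same atom, and its conditional table is never written down. Methods based on credal networks or junction trees rebuild that table by moralization, so their cost is exponential in the number of parents. We study acyclic LCNs in which only the *sentence graph*, which links atoms that share a sentence, has bounded treewidth.

When the structure is a multitree, which includes every polytree, we give a linear-time approximation scheme for marginal bounds without evidence, with no limit on the number of parents. It keeps the Markov condition exact and relaxes each sentence by $\varepsilon$. Its running time is exponential in a power of $1/\varepsilon$, which we show is necessary under the Exponential Time Hypothesis.

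For general acyclic structures, approximation is provably intractable. At sentence treewidth 25, it is NEXP-hard to tell whether an upper probability is at least $0.99$ or at most $0.01$. This remains true when every sentence of an $n$-atom network is relaxed by $c/n$ for a small constant $c$. At a larger constant treewidth, it remains true when every sentence is a logical constraint or has bounds $[0.4,0.6]$. The proof compiles a multi-prover proof system into a Bayesian network of constant treewidth that queries four one-bit provers.

## 1 Introduction

A graphical model asks for one conditional table per variable. Domain knowledge more often arrives as separate rules, each relating a conclusion to a few of its causes. Logical Credal Networks (LCNs) (Qian et al., 2021; Marinescu et al., 2022) were designed to combine such rules. Any number of sentences $\ell\le P(X\mid\psi)\le u$ may concern the same atom $X$, and a Markov condition is read off from them.

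Existing inference methods cannot exploit this economy. The original exact method optimizes over all $2^n$ joint states. Recent work (Anonymous, 2027) replaces it with credal-network algorithms and with the Credal Junction Tree (CJT), whose program is exponential only in the treewidth of the *moralized* structure. All of these methods enumerate parent configurations. An atom with a hundred one-premise rules therefore costs $2^{100}$, although its sentences form a star. The message-passing scheme ARIEL (Marinescu et al., 2023) works on the sentences directly, but has no general accuracy guarantee. It is natural to ask whether the treewidth of the sentences themselves is enough.

**Contribution.** We answer this question for acyclic LCNs and marginal queries without evidence. The answer depends on whether the parents of an atom can share ancestors.

If they cannot, moralization is unnecessary. Every model can be approximated by one in which each atom uses a bounded number of its parents (Theorem 1). This gives a linear-time scheme with sound outer bounds at every fixed sentence treewidth and tolerance $\varepsilon$ (Theorem 2). The dependence on $1/\varepsilon$ cannot be made polynomial unless P = NP (Theorem 3).

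If they can, then even a very coarse approximation is NEXP-hard at constant sentence treewidth (Theorem 4). By the time hierarchy theorem, no polynomial-time algorithm gives a nontrivial error guarantee on this class. This conclusion needs no complexity assumption, and it does not rely on finely specified probabilities (Corollary 1).

All proofs are in the Appendix.

## 2 Background

### 2.1 Logical Credal Networks

We consider LCNs $\mathcal L$ over $n$ binary atoms whose structure is a directed acyclic graph, and call them *acyclic*. Every sentence can then be written as a *rule*

$$\ell\le P(X\mid\psi)\le u,$$

where the *head* $X$ is an atom and the *premise* $\psi$ is a formula over other atoms, possibly $\top$. The structure has an edge from each atom of $\psi$ to $X$. As in Anonymous (2027), a rule is read in the cleared form $\ell P(\psi)\le P(X\wedge\psi)\le uP(\psi)$.

For acyclic LCNs, the Markov condition is that of a Bayesian network (Cozman, 2023). A distribution satisfies it exactly when it *factorizes* into tables $\theta_X(y)=P(X\mid \mathbf{pa}(X)=y)$. A *model* is a factorizing distribution that satisfies all rules, and $\mathcal L$ is *consistent* if it has one. The upper probability $\overline P(a)$ of an atom $a$ is its maximum probability over all models. Lower probabilities are symmetric.

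### 2.2 Width and Tolerance

**Definition 1 (width).** *The* sentence graph *of $\mathcal L$ joins two atoms if they occur in a common sentence. The* width *of $\mathcal L$ is the treewidth of this graph.*

The moral graph also joins parents that occur in different rules. Its treewidth can be $n-1$ when the width is one.

**Example 1.** *Let $Y_1,\dots,Y_m$ be roots with $P(Y_j)=1/2$, and add the rules $P(X\mid Y_j)\ge0.7$ and $P(X\mid\neg Y_j)\le0.3$. The width is one. For $m=3$, taking $X$ to be the majority gives a model. For $m=4$ there is none, because the rules would give*

$$1.6\le\sum_j \mathbb E[(2X-1)(2Y_j-1)]\le \mathbb E\Big|\sum_j(2Y_j-1)\Big|=1.5 .$$

*Each pair of rules is compatible with all marginals being $1/2$. Passing intervals on marginals therefore cannot detect the conflict.*

With point-valued rules, consistency of such a star is membership in the polytope of Chow parameters. This is #P-hard under Turing reductions (Gopalan et al., 2015), so some tolerance is needed even at width one.

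**Definition 2 ($\varepsilon$-model).** *An $\varepsilon$-model is a factorizing distribution such that, for every rule,*

$$\ell P(\psi)-\varepsilon\le P(X\wedge\psi)\le uP(\psi)+\varepsilon .$$

Only the sentences are relaxed; the Markov condition holds exactly. We write $\overline P_\varepsilon(a)$ for the maximum over $\varepsilon$-models. For a consistent LCN, compactness gives $\overline P_\varepsilon(a)\to\overline P(a)$ as $\varepsilon\to0$.

## 3 From Many Rules to Few Parents

In this section the structure is a *multitree*: there is at most one directed path between any two atoms. Polytrees are multitrees, and so are all two-layer rule bases. In a multitree, the parents of an atom have disjoint ancestral sets, so they are mutually independent in every factorizing distribution.

### 3.1 Sparse Models

**Theorem 1 (sparsity).** *Let $\mathcal L$ be a multitree LCN with at most $k\ge1$ atoms in each premise, and let $0<\varepsilon<1$. For every model $p$ there is an $\varepsilon$-model $q$ such that $|q(X)-p(X)|\le\varepsilon$ for all atoms $X$, and every table of $q$ depends on at most $9k/\varepsilon^2$ parents.*

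The bound is independent of the number of rules and of the depth. Each table is first replaced by a short boosting program. It is then corrected so that the marginal of its atom lies *exactly* on a fixed grid. The correction stops errors from reaching later atoms.

### 3.2 Linear-time Inference

A sparse table has a description of bounded length. Dynamic programming on the sentence graph can thus choose the tables together with the parents they use.

**Theorem 2 (complexity).** *Fix $w\ge1$. Given a multitree LCN $\mathcal L$ of width at most $w$, an atom $a$ and $0<\varepsilon\le1/2$, an algorithm running in time*

$$2^{\,C_w\,\varepsilon^{-2}\log(1/\varepsilon)}\cdot|\mathcal L|$$

*either correctly reports that $\mathcal L$ is inconsistent, or returns an $\varepsilon$-model $q$ with $q(a)\ge p(a)-\varepsilon$ for every model $p$. The constant $C_w$ depends only on $w$.*

For a consistent LCN, the output gives a sound outer bound of controlled looseness:

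$$\overline P(a)\le q(a)+\varepsilon\le\overline P_\varepsilon(a)+\varepsilon .$$

### 3.3 Dependence on the Tolerance

**Theorem 3 (tolerance).** *There is a constant $c>0$ such that it is NP-hard to distinguish consistent LCNs from those with no $cn^{-8}$-model. This holds for polytree structures of width two in which only one atom has more than two parents. Under the Exponential Time Hypothesis, the task of Theorem 2 cannot be solved in time $2^{o(\varepsilon^{-1/8})}\,\mathrm{poly}(|\mathcal L|)$ at width two.*

The reduction uses rare premises that push the head in opposite directions. Whenever two of them occur together, one must be overruled. The rules limit how often this may happen, and these limits encode a 3-CNF formula.

## 4 Approximate Inference with Dependent Parents

We now allow parents to share ancestors.

**Theorem 4 (inapproximability).** *For every $\eta\in(0,1/2)$ there is $c>0$ such that the following promise problem is NEXP-complete. Given a consistent acyclic LCN with $n$ atoms and width at most 25, and an atom $a$, distinguish between the cases*

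$$\overline P(a)\ge1-\eta\qquad\text{and}\qquad \overline P_{c/n}(a)\le\eta .$$

In particular, Theorem 2 does not extend to all acyclic LCNs, even with running time $2^{\mathrm{poly}(1/\varepsilon)}\mathrm{poly}(|\mathcal L|)$, unless EXP = NEXP.

An atom with many parents and an unconstrained table acts as a prover, and the rest of the network acts as a verifier. The difficulty is that a verifier of bounded treewidth has almost no memory. It cannot compute the address of a query, or even remember which constraint it is checking. We overcome this in three steps.

1. We make each query of the verifier a uniformly distributed, reversible function of its randomness.
2. We break these functions into single bit flips. The provers then only need to be compared at neighboring points of a hypercube, which bounded memory can sample.
3. We draw the labels of the questions independently. An extra prover announces whether they happen to form a constraint, and a quadratic penalty keeps it honest.

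This gives an inverse-polynomial gap. A majority tree amplifies the gap without increasing the width.

**Corollary 1 (robustness).** *There is a constant $w_0$ such that, for every $\eta\in(0,1/2)$, distinguishing $\overline P(a)\ge1-\eta$ from $\overline P(a)\le\eta$ is NEXP-hard for consistent acyclic LCNs of width at most $w_0$ in which every sentence has bounds $[0,0]$, $[1,1]$ or $[0.4,0.6]$.*

## 5 Related Work

Inference in credal networks is NP-hard on trees (Mauá et al., 2014). It admits a fully polynomial approximation scheme when the moral treewidth and the domains are bounded (Mauá et al., 2012). These results concern explicitly specified local credal sets, whose size already pays for all parent configurations. For LCNs, the algorithms of Anonymous (2027) are the closest to ours, and they are exponential in the family size. Qian et al. (2021) state that their message passing is exact on polytree credal networks with additional marginal sentences, a class that does not include Example 1. Bläser et al. (2025) classify probabilistic satisfiability with a given graph, using a summation operator and no bound on the width.

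A single head with independent parents has been studied as the Chow parameters problem (De et al., 2014; Gopalan et al., 2015) and as a marginal problem (Gutmann et al., 1991). Our Lemma 1 is the standard boosting argument of Trevisan et al. (2009), which De et al. apply in that setting. In those works the law of the parents is given. Here it must be chosen along with the tables, which is the source of the hardness in Theorem 3. The counting inequality in that proof is of Gale–Ryser type (Ryser, 1957).

Theorem 4 starts from the theorem of Babai et al. (1991). It uses polynomial self-correction (Beaver & Feigenbaum, 1990) and formula amplification (Valiant, 1984). Keeping a prover honest with a quadratic reward recalls rational proofs (Azar & Micali, 2012). Rabinovich et al. (2003) prove NEXP-hardness of approximation for decentralized planning, with no bound on the state space. Feige & Shamir (1992) study constant-space verifiers whose provers answer over many rounds. Our basic verifier has constant treewidth and receives four bits in total.

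## 6 Conclusion

For acyclic LCNs, bounded sentence treewidth gives a linear-time approximation scheme on multitrees, however many rules share a head. In general it does not prevent NEXP-hardness of approximation, so CJT cannot be made both efficient and accurate simply by omitting moralization.

The constants in Theorem 2 are large, and the theorem covers neither evidence nor undirected edges. We have not optimized the width in Theorem 4. We also leave open whether general acyclic LCNs of bounded width admit a polynomial-time algorithm when all sentences, including the logical ones, are relaxed by a fixed $\varepsilon$.

## A Proofs of Theorems 1 and 2

### A.1 Preliminaries

A *$\delta$-program* starts from the constant function $g=1/2$. Each step adds $\pm\delta\mathbf 1_\psi$ to $g$, for some event $\psi$, and clips the result to $[0,1]$.

**Lemma 1 (boosting).** *Let $\nu$ be a distribution on a finite set, $\theta$ a $[0,1]$-valued function and $\Psi$ a family of events. Some $\delta$-program over $\Psi$ with fewer than $1/(4\delta^2)$ steps produces $g$ with $|\mathbb E_\nu[(\theta-g)\mathbf 1_\psi]|\le\delta$ for all $\psi\in\Psi$.*

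*Proof.* While some $\psi$ violates the bound, take a step on $\psi$ with the sign of $\mathbb E_\nu[(\theta-g)\mathbf 1_\psi]$. Before clipping, $\mathbb E_\nu(\theta-g)^2$ drops by more than $2\delta^2-\delta^2$. Clipping does not increase it, and its initial value is at most $1/4$. □

**Lemma 2 (coupling).** *If $p$ and $q$ factorize over the same structure with tables $\theta$ and $\theta'$, their total variation distance is at most $\sum_X\mathbb E_q|\theta_X-\theta'_X|$.*

*Proof.* Sample both in topological order, using a common uniform variable at each atom. The first disagreement occurs at $X$ with probability at most $\mathbb E_q|\theta_X-\theta_X'|$. □

### A.2 Proof of Theorem 1

Put $\delta=\varepsilon/6$, $K=\lfloor 9k/\varepsilon^2\rfloor$ and $\gamma=1/\lceil (K+k)/\delta\rceil$. Let $\Gamma$ be the set of multiples of $\gamma$ in $[0,1]$, and let $m_X$ be a point of $\Gamma$ nearest to $p(X)$.

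Fix $X$. Under $p$, its parents have a product law $\nu$. Let $\hat\nu$ be the product law with marginals $m_Y$, and let $\Psi$ consist of $\top$ and the premises of the rules with head $X$. Apply Lemma 1 to $\nu$, $\theta_X$ and $\Psi$. The resulting $g$ depends on at most $K$ parents.

For $\psi\in\Psi$, the function $g\mathbf 1_\psi$ depends on at most $K+k$ parents. On these parents, $\nu$ and $\hat\nu$ are within $(K+k)\gamma\le\delta$ in total variation. Hence

$$|\mathbb E_{\hat\nu}[g\mathbf 1_\psi]-p(X\wedge\psi)|\le2\delta,\qquad|\hat\nu(\psi)-p(\psi)|\le\delta. \tag{1}$$

Let $e=\mathbb E_{\hat\nu}g$. Taking $\psi=\top$ gives $|e-m_X|\le3\delta$. Define

$$\hat g=\begin{cases}(m_X/e)\,g,& e>m_X,\\[2pt] g,& e=m_X,\\[2pt] 1-\dfrac{1-m_X}{1-e}\,(1-g),& e<m_X.\end{cases} \tag{2}$$

Then $\hat g$ takes values in $[0,1]$ and has mean exactly $m_X$ under $\hat\nu$. Since $\hat g-g$ has constant sign, $\mathbb E_{\hat\nu}|\hat g-g|\le3\delta$.

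Let $q$ have the tables $\hat g$. Parents are independent under $q$. By induction in topological order, the parents of each $X$ therefore have law $\hat\nu$, and $q(X)=m_X$. By (1), every rule has $|q(X\wedge\psi)-p(X\wedge\psi)|\le5\delta$ and $|q(\psi)-p(\psi)|\le\delta$. It is thus violated by at most $6\delta=\varepsilon$. □

### A.3 Proof of Theorem 2

Decreasing $\varepsilon$ by at most a factor of two, assume that $1/\varepsilon$ is an integer. The atoms of a sentence form a clique, so we may take $k=w$ in Section A.2.

**Labels.** A *label* consists of a value $m\in\Gamma$, at most $K$ numbered *slots*, a value $\mu_s\in\Gamma$ for each slot $s$, and a $\delta$-program. The program has at most $9/\varepsilon^2$ steps, and each of its events is a Boolean function of at most $w$ slots. Through (2), a label determines a table on the slots whose mean is $m$ when the slots are independent with marginals $\mu_s$. There are $2^{O_w(\varepsilon^{-2}\log(1/\varepsilon))}$ labels.

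A *solution* gives each atom a label and fills its slots with distinct parents, such that the parent in slot $s$ has value $\mu_s$. It defines a factorizing distribution $q$. By the same induction as before, $q(X)$ equals the value in the label of $X$. Call the solution *valid* if $q$ is an $\varepsilon$-model. By Section A.2, every model $p$ yields a valid solution with $q(a)\ge p(a)-\varepsilon$.

Validity is local. The parents of a head $X$ are independent with the marginals given in their labels. So for each rule, $q(\psi)$ and $q(X\wedge\psi)$ are determined by the labels of its atoms and by the slots of $X$ that its premise atoms occupy. They can be computed in time $2^{O_w(\varepsilon^{-2})}$.

**Dynamic program.** Compute a tree decomposition of the sentence graph of width at most $w$ in linear time (Bodlaender, 1996). Convert it to the usual rooted form with introduce, forget and join nodes and an empty root bag. Assign each rule to a bag that contains its atoms. A state at a bag records:

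1. a label for each atom in the bag;
2. for each edge $Y\to X$ inside the bag, either "unused" or a slot $s$ of $X$ such that $\mu_s$ is the value of $Y$;
3. for each atom in the bag, the set of its slots that are filled by parents already forgotten.

Introducing an atom extends (1) and (2) in all possible ways. At a join, (1) and (2) must agree, and the sets in (3) must be disjoint and are united.

When an atom $Y$ is forgotten, its set in (3) and the slots on its incoming edges in the bag must together fill each of its slots exactly once. The slots on its outgoing edges are then added to the sets of its children, and repetitions are rejected. Each rule is checked at its assigned bag.

Every edge lies in some bag, and the bags containing it form a subtree. Accepting runs therefore correspond to valid solutions. Each bag has $2^{O_w(\varepsilon^{-2}\log(1/\varepsilon))}$ states. Run the program once for each value of $a$ in $\Gamma$, and return a valid solution with the largest value. If there is none, report inconsistency. □

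## B Proof of Theorem 3

**Construction.** Take a 3-CNF formula with $m$ clauses. Put $N=8m$, $\rho=1/(8N^3)$ and $\kappa=N^2\rho$.

Each variable of the formula has two roots $Z,Z'$ and a child $D$, with the rules $P(D\mid Z\oplus Z')=1$ and $P(D)=0$.

There are $N$ further roots, called *items*, each with probability $\rho$. Number the clauses $s=0,\dots,m-1$. Clause $s$ has a *positive* pair $U_{s,h},V_{s,h}$ for each literal $h=1,2,3$, and two *negative* items $R_s,R'_s$. If the literal has truth value $\tau\in\{0,1\}$, the *budgets* are

$$b(U_{s,h})=2s+\tau,\quad b(V_{s,h})=2s+2-\tau,\quad b(R_s)=6s+2,\quad b(R_s')=6s+4 .$$

Finally, there is one head $X$. For each positive item $Y$, and each value $z$ of the root $Z$ of its literal, add the rule

$$P(\neg X\mid Y\wedge Z{=}z)\le(b(Y)+\kappa)\rho,$$

with the budget evaluated at $z$. For each negative item $Y$, add $P(X\mid Y)\le(b(Y)+\kappa)\rho$.

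The structure is a polytree with $n=\Theta(m)$ atoms. The bags $\{X,Z,Y\}$, $\{X,Y\}$ and $\{Z,Z',D\}$ show that the width is two.

**Completeness.** Fix $Z=Z'$ according to a satisfying assignment, and set $D=0$. For each pair of a positive and a negative item, we choose a winner. Between different clauses, the item of the earlier clause wins. Within clause $s$, choose a true literal $h_0$ and proceed as follows.

- For $h=h_0$, both $U_{s,h}$ and $V_{s,h}$ lose to $R_s$ and beat $R_s'$.
- For any other true literal, $U_{s,h}$ loses only to $R_s$, and $V_{s,h}$ loses only to $R'_s$.
- For a false literal, $U_{s,h}$ beats both negative items, and $V_{s,h}$ loses to both.

Every item $Y$ then loses exactly $b(Y)$ times.

Let $X$ be true if the only true items are positive, and false if they are negative. If exactly one item of each sign is true, let $X$ follow the winner. Define $X$ arbitrarily otherwise. Given that $Y$ is true, $X$ can oppose it only if an item that beats $Y$ is true, or at least two other items are true. This has probability at most $b(Y)\rho+N^2\rho^2$. All rules hold, since the remaining premises have probability zero.

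**Soundness.** Let $q$ be an $\varepsilon$-model with $\varepsilon=\rho^2/(5N^2)=1/(320N^8)$. The rules for $D$ give $q(Z\ne Z')\le2\varepsilon$. By independence, $q(Z\ne Z')\ge\min\{q(Z),q(\neg Z)\}$. So each $Z$ takes its likelier value with probability at least $1-2\varepsilon$. We claim that these values satisfy the formula.

Suppose that clause $s$ is false. Let $A$ contain the positive items of earlier clauses and $U_{s,1},U_{s,2},U_{s,3}$. Let $B$ contain the negative items of earlier clauses and $R_s$. Put $M=|A||B|=12s^2+12s+3$. The budgets of clause $j$ sum to $24j+12$ under any assignment. The budgets in $A\cup B$ therefore sum to

$$12s^2+6s+(6s+2)=M-1 .$$

For $Y\in A$ and $Y'\in B$, consider the event that exactly these two items are true. These $M$ events are disjoint, and each has probability at least

$$(\rho-\varepsilon)^2\big(1-N(\rho+\varepsilon)\big)\ge\rho^2-2N\rho^3-2\varepsilon .$$

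Since $M\le N^2$, their union has probability at least $(M-\tfrac14)\rho^2-2N^2\varepsilon$.

On this union, $X$ opposes a true item of $A\cup B$. By the rules, an item $Y$ is true and opposed with probability at most $(b(Y)+\kappa)\rho^2+4\varepsilon$. Since $N\kappa=1/8$, the union has probability at most $(M-\tfrac78)\rho^2+4N\varepsilon$. Hence $\tfrac58\rho^2\le3N^2\varepsilon=\tfrac35\rho^2$, a contradiction.

This proves NP-hardness. Under the Exponential Time Hypothesis, 3-SAT has no $2^{o(m)}$ algorithm (Impagliazzo et al., 2001). As $m=\Theta(\varepsilon^{-1/8})$, the time bound follows. □

## C Proofs of Theorem 4 and Corollary 1

We use the following theorem of Babai et al. (1991). Every language in NEXP has a polynomial-time verifier that draws a random string $r$, computes addresses $a_1(r),\dots,a_Q(r)\in\{0,1\}^d$, reads a proof $\pi:\{0,1\}^d\to\{0,1\}$ at these addresses, and decides. On a yes-instance, some proof is always accepted. On a no-instance, every proof is accepted with probability at most $1/2$.

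Fix the language and an instance. Below, "polynomial" refers to the size of the instance.

### C.1 Reversible Queries

Let $\mathbb F=\mathrm{GF}(2^k)$, with $k$ minimal such that $2^k\ge d+2$. Choose distinct nonzero $t_0,\dots,t_d\in\mathbb F$. Choose coefficients $\lambda_j$ such that $f(0)=\sum_j\lambda_jf(t_j)$ for all univariate polynomials $f$ of degree at most $d$. For any $\Pi:\mathbb F^d\to\mathbb F$, let $\mathrm{Dec}(a,z)$ be the lowest bit of $\sum_j\lambda_j\Pi(a+t_jz)$.

The new verifier has proof $\Pi$ and randomness

$$x=(r,z_1,z_1',\dots,z_Q,z_Q')\in\{0,1\}^L,\qquad z_i,z_i'\in\mathbb F^d .$$

It accepts if $\mathrm{Dec}(a_i(r),z_i)=\mathrm{Dec}(a_i(r),z'_i)$ for all $i$ and the old verifier accepts these answers. On a yes-instance, the multilinear extension of a correct proof is always accepted.

On a no-instance, let $\pi(a)$ be a majority value of $\mathrm{Dec}(a,\cdot)$. With probability at least $1/2$, the old verifier rejects $\pi$ on $r$. For such an $r$, acceptance requires $\mathrm{Dec}(a_i(r),z_i)\ne\pi(a_i(r))$ for some $i$. The independent $z_i'$ then causes rejection with probability at least $1/2$. So every $\Pi$ is accepted with probability at most $3/4$.

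A *controlled flip* is a map $x\mapsto x\oplus C(x)e_i$, where $e_i$ is a unit vector and $C$ is a polynomial-size circuit that does not read $x_i$. It is a permutation of $\{0,1\}^L$. Let $\mathrm{pr}(x)=z_1$.

Every query $a(r)+tz$ equals $\mathrm{pr}(\sigma(x))$, where $\sigma$ is a composition of polynomially many controlled flips. Indeed, we multiply the block $z$ by $t$, add $a(r)$ to it bit by bit, and exchange it with the block $z_1$. The first and last operations are invertible and $\mathbb F_2$-linear. Gaussian elimination writes them as products of operations $x_i\leftarrow x_i\oplus x_j$.

### C.2 Constraints on the Hypercube

For $i>L$, set $e_i=0$ and $x_i=0$. A *clause* is a tuple $(s_1,s_2,s_3,s_4,\beta)$ with $s_h\in[N]$ and $\beta\in\{0,1\}^4$. Given functions $F^h_t:\{0,1\}^L\to\{0,1\}$ for $h\in[3]$ and $t\in[N]$, the clause *fails at $x$* if

$$\big(F^1_{s_1}(x),\;F^2_{s_2}(x),\;F^3_{s_3}(x\oplus e_{s_4}),\;x_{s_4}\big)=\beta .$$

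**Lemma 3 (hypercube constraints).** *In polynomial time one can compute $N>L$ and a list of $N$ clauses with the following properties. On a yes-instance, there are functions for which no clause fails anywhere. On a no-instance, for every choice of functions, some clause fails on at least a fraction $N^{-2}$ of the points.*

*Proof.* We first use a single family of functions. A *constraint* is any relation on $F(x)$, $F'(x)$, $F''(x\oplus e_i)$ and $x_i$, for three members $F,F',F''$ of the family and one index $i$.

(a) For each of the $k$ bits of $\Pi$, introduce a function $F_b$. Require $F_b(x)=F_b(x\oplus e_i)$ for every coordinate $i$ outside the block $z_1$.

(b) For each control circuit, introduce a function for every input and every gate. Require it to equal, at $x$, the relevant coordinate or the gate applied to its at most two arguments.

(c) For each query $\sigma=\sigma_1\circ\dots\circ\sigma_S$ and each bit $b$, introduce functions $G_0=F_b,G_1,\dots,G_S$. If $\sigma_s$ flips coordinate $i$, and $C$ is the function for the output of its control circuit, require

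$$C(x)=0\Rightarrow G_s(x)=G_{s-1}(x),\qquad C(x)=1\Rightarrow G_s(x)=G_{s-1}(x\oplus e_i).$$

(d) Encode the decision circuit of the new verifier as in (b). Its inputs are the coordinates and the functions $G_S$. Require its output to be 1.

A correct proof gives functions that satisfy all these constraints everywhere. Conversely, let $M$ be the number of constraints, and suppose that each fails on at most a fraction $\gamma=1/(9M(M+kL))$ of the points.

Resample the coordinates outside $z_1$ one at a time. By (a), this changes $F_b$ with probability at most $L\gamma$. Fixing the resampled coordinates suitably gives a function $\Pi_b$ such that $F_b=\Pi_b\circ\mathrm{pr}$ outside a fraction $L\gamma$ of the points. These functions define a proof $\Pi$.

Let $E$ be the set of points where some constraint fails or some $F_b$ differs from $\Pi_b\circ\mathrm{pr}$. Its measure is at most $(M+kL)\gamma$. Outside $E$, all control circuits are evaluated correctly, so $G_s(x)=G_{s-1}(\sigma_s(x))$. Consequently $G_S(x)=\Pi_b(\mathrm{pr}(\sigma(x)))$ whenever the points

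$$x,\quad\sigma_S(x),\quad\sigma_{S-1}\sigma_S(x),\quad\dots,\quad\sigma(x)$$

all avoid $E$. Over all queries and bits there are at most $2M$ such points, and each is uniformly distributed. By (d), the new verifier accepts $\Pi$ with probability at least $1-2M(M+kL)\gamma=7/9>3/4$. So the instance is a yes-instance.

Now use three copies of the family, one for each position in a constraint. Add the constraints $F^1_t(x)=F^2_t(x)$ and $F^1_t(x)=F^3_t(x)$. Replace each constraint by at most 16 clauses, one for each forbidden pattern. If every clause fails on at most a fraction $\gamma/48$, then the first copy alone violates each original constraint on at most a fraction $\gamma$.

Finally, choose a polynomial $N>L$ that is at least $\sqrt{48/\gamma}$, the number of functions and the number of clauses. Repeat clauses until there are exactly $N$. □

### C.3 The Network

Except for four *provers*, every atom below has a precise table, given by one rule for each parent configuration.

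**Registers.** A *register* is a chain $W_1,\dots,W_N$ with

$$P(W_j\mid W_{j-1})=1,\qquad P(W_j\mid\neg W_{j-1})=\frac1{N-j+1},$$

where $W_0=0$. Its *value* is the least $j$ with $W_j=1$, and is uniform on $[N]$. The value is $j$ exactly when $W_j\wedge\neg W_{j-1}$ holds. We use five independent registers, with values $v_0$ and $v=(v_1,v_2,v_3,v_4)$. The value $v_0$ selects a clause $(s_1,\dots,s_4,\beta)$.

**Read-outs.** A *read-out* of a function $f:[N]\to[0,1]$ is a chain $U_1,\dots,U_N$ attached to a register. The atom $U_j$ is true with probability $f(j)$ if the register has value $j$. Otherwise it copies $U_{j-1}$, where $U_0=0$. Given the registers, the last atoms of different read-outs are independent, and each has mean $f$ at the value of its register.

For each $h\in[4]$, attach two read-outs of $s_h/N$ to register $0$, ending in $A_h,A_h'$. Attach two read-outs of $v_h/N$ to register $h$, ending in $B_h,B_h'$. Then $\hat\Delta=\sum_h(A_h-B_h)(A_h'-B_h')$ lies in $[-4,4]$, and its mean given the registers is

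$$\Delta(v_0,v)=N^{-2}\sum_{h=1}^4(s_h-v_h)^2 .$$

Four deterministic read-outs of register $0$ produce the bits of $\beta$.

**Data.** Add fair roots $x_1,\dots,x_L$ and atoms $y_j=x_j\oplus[v_4=j]$, so that $y=x\oplus e_{v_4}$. One more read-out of register $4$, with $f(j)$ replaced by the atom $x_j$ (by $0$ for $j>L$), produces $x_{v_4}$.

**Provers.** For $h=1,2$, the prover $H_h$ has as parents $x$ and the atoms of register $h$. The prover $H_3$ has as parents $y$ and the atoms of register $3$. The prover $J$ has the atoms of all five registers as parents. Each of these edges $Y\to H$ is created by the rule $0\le P(H\mid Y)\le1$. The four tables are thus arbitrary, and the LCN is consistent.

**Output.** Let $V$ indicate the event $(H_1,H_2,H_3,x_{v_4})=\beta$. The atom $O$ has the provers and the last atoms of the 21 read-outs as parents. Its table is

$$P(O\mid\mathbf{pa}(O))=\frac12+\frac1{16}\Big[J\cdot\big(N^{-2}-\hat\Delta-V\big)-\big(N-\tfrac12\big)N^{-7}\Big].$$

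The bracket lies in $[-6,5]$, so these are probabilities.

**Lemma 4 (gap).** *The network has width at most 25. With $\alpha=1/(32N^7)$, we have $\overline P(O)\ge\frac12+\alpha$ on a yes-instance and $\overline P(O)\le\frac12-\alpha$ on a no-instance.*

*Proof.* Use a central bag containing $O$ and its 25 parents. For each register, build a path of bags that advances through $j=1,\dots,N$, and attach its end to the central bag. At step $j$, the bags contain the four provers, $W_{j-1}$, $W_j$, and the current atom of each read-out of that register. The read-outs are advanced one at a time, which needs one more atom. For register $4$, the bags also contain $x_j$ and $y_j$. No register has more than 12 read-outs, so these bags have at most 21 atoms. Every sentence is covered, which proves the width bound.

The probability of $O$ is affine in the table of each prover separately. Its maximum is therefore attained at deterministic tables

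$$H_1=F^1_{v_1}(x),\quad H_2=F^2_{v_2}(x),\quad H_3=F^3_{v_3}(x\oplus e_{v_4}),\quad J=J(v_0,v).$$

Let $\bar V(v_0,v)$ be the mean of $V$ given the registers. Then

$$P(O)=\frac12+\frac1{16}\Big[N^{-5}\sum_{v_0,v}J(v_0,v)\big(N^{-2}-\Delta(v_0,v)-\bar V(v_0,v)\big)-\big(N-\tfrac12\big)N^{-7}\Big].$$

If $v\ne(s_1,\dots,s_4)$, then $\Delta\ge N^{-2}$ and the summand is not positive. If $v=(s_1,\dots,s_4)$, then $\Delta=0$ and $\bar V$ is the fraction of points at which clause $v_0$ fails.

On a yes-instance, use the functions of Lemma 3 and let $J$ indicate a match. The sum is then $N\cdot N^{-2}$. On a no-instance, some clause has $\bar V\ge N^{-2}$, so the sum is at most $(N-1)N^{-2}$. Substituting gives both bounds. □

### C.4 Proof of Theorem 4

**Amplification.** Take a complete ternary tree of deterministic majority gates with root $a$. Its leaves are the atoms $O$ of disjoint copies of the network. Each gate needs a bag of four atoms, so the width remains at most 25.

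In every model, the inputs of a gate are independent, and its probability increases with theirs. Thus $\overline P(a)$ is obtained from $\overline P(O)$ by iterating the increasing map $\phi(p)=3p^2-2p^3$. For $0\le t\le1/4$,

$$\phi(\tfrac12+t)-\tfrac12=\tfrac32t-2t^3\ge\tfrac{11}8\,t .$$

Moreover, $\phi(1-p)=1-\phi(p)$, and the iterates of $3/4$ tend to 1. A depth of $O(\log(1/\alpha))+O_\eta(1)$ therefore gives $\overline P(a)\ge1-\eta/2$ on yes-instances and $\overline P(a)\le\eta/2$ on no-instances. The resulting LCN has polynomial size.

**Tolerance.** Let $q$ be an $\varepsilon$-model with tables $\theta'$. Let $p$ be the model with the same prover tables and the prescribed tables $\theta$ elsewhere. For each other atom $X$ and parent configuration $y$, the corresponding rule gives $q(y)\,|\theta_X'(y)-\theta_X(y)|\le\varepsilon$. Each such atom has at most $2^{25}$ parent configurations. By Lemma 2, $|q(a)-p(a)|\le2^{25}n\varepsilon$. With $c=2^{-26}\eta$, no-instances have $\overline P_{c/n}(a)\le\eta$.

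**Membership.** Suppose that $\overline P(a)\ge1-\eta$. Round all table entries of an optimal model to $O_\eta(\log n)$ bits. By Lemma 2, the result is a $(c/n)$-model with $P(a)>\eta$. Such tables can be guessed and checked in exponential time, and they do not exist in the other case of the promise. □

### C.5 Proof of Corollary 1

Start from the network of Section C.4, which has $n$ atoms and gap $(\eta/2,\,1-\eta/2)$. Every new root below has the single sentence $0.4\le P(\cdot)\le0.6$.

**Precise tables.** Let a *coin* be the parity of $b$ fresh roots, computed by a deterministic chain. In every model, its probability is within $5^{-b}$ of $1/2$.

Replace each non-prover atom $X$, with parent configuration $y$, by a deterministic chain $C_1,\dots,C_b=X$. Here $C_s=d_s(y)$ if a fresh coin is true, and $C_s=C_{s-1}$ otherwise, with $C_0=0$. Choose the bits $d_s(y)$ so that $\sum_sd_s(y)2^{s-b-1}$ is within $2^{-b}$ of $\theta_X(y)$. In every model, the table induced on $X$ is within $2^{-b}+b\,5^{-b}$ of $\theta_X$.

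**Provers.** For each prover $H$, introduce two fresh roots $R,R'$ and an atom $H^*$ whose parents are $R$, $R'$ and the old parents of $H$. Create each edge $Y\to H^*$ by the rule $0.4\le P(H^*\mid Y)\le0.6$. Remove the old rules for $H$, and define $H=H^*\oplus R\oplus R'$ deterministically.

Every model induces some table for $H$ on its old parents. Conversely, every table can be realized: make $R,R'$ fair and let $H^*$ be the desired value of $H$ plus $R\oplus R'$ modulo 2. Then $H^*$ is uniform and independent of each single parent, so its rules hold.

Choose $b=O(\log(n/\eta))$ such that $n(2^{-b}+b\,5^{-b})\le\eta/2$. By Lemma 2, the upper probability of $a$ changes by at most $\eta/2$.

To bound the width, add $H^*$ to every bag containing $H$, and attach a bag $\{H,H^*,R,R'\}$. Attach each new chain, as a path of bags, to a bag containing the old family, and attach the parity chains to that path. This increases the width by at most an absolute constant. □
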